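# DAG-Structured Clustering When Every Linkage Comparison Can Be Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monath et al. (2021) proved that the DAG built by LLAMA contains the target partition under model-based separation, even if certain comparisons among single points are wrong. We prove recovery when the comparisons made by clusters of *every* size are persistently wrong with probability up to $p$, for any $p<1/2$ and any latent graph. We also determine how large the DAG must be. On $N$ points its optimal size is $N^{\lambda/2\pm O(1+\lambda/\sqrt{\log N})}$, where $\lambda=\max\{1,\log N/J(p)\}$ for an explicit rate $J$. A new algorithm attains this bound in both size and running time, and no algorithm can output a smaller DAG. In particular, polynomial size is achievable exactly when $p\le N^{-\Omega(1)}$.

## A Algorithmic Details

### A.1 Linkage Functions & Random Errors

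Let $X$ be a set of $N$ points and $G$ an unknown graph on $X$. The target partition $\mathcal H^\star$ consists of the connected components of $G$. A set is *connected* if it induces a connected subgraph. We write $\partial S$ for the set of points outside $S$ that have a neighbor in $S$.

An algorithm sees only a linkage function $f$ on pairs of sets, and we abbreviate $f(S,\{x\})$ to $f(S,x)$. It outputs a DAG-structured clustering $\mathcal D$: a family of sets, ordered by inclusion, that contains $X$ and the singletons. The *size* of $\mathcal D$ is its number of sets. The algorithm succeeds if $\mathcal H^\star\subseteq\mathcal D$.

*Model-based separation* (Monath et al., 2019) requires $f(s_0,s_1)>f(s_0,s_2)$ whenever $s_0\cup s_1$ is connected and $s_0\cup s_2$ is not. Monath et al. (2021, Theorem 1) show that LLAMA then succeeds, with $O(N^2)$ nodes. Their Proposition 1 allows some errors among singletons, but the comparisons made by larger clusters must all be correct. We remove that requirement.

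**Definition 1** A random linkage $f$ *$p$-separates* $G$ if there are mutually independent random variables $\xi_U,\eta_U$ ($U\subseteq X$) such that, for every connected $S$ with $|S|\ge2$:

1. for each $x\notin S$, the value $f(S,x)$ is a function of $\xi_S$ and $\eta_{S\cup\{x\}}$, and
2. for each $y\in\partial S$ and $z\notin S\cup\partial S$, we have $\Pr[f(S,y)>f(S,z)]\ge1-p$.

The functions in Condition (1) may depend on $G$, $S$ and $x$. All other values of $f$ are arbitrary and may be chosen after the random variables are seen. The linkage is drawn once, so repeating an evaluation gives no information.

Both earlier assumptions are special cases with $p=0$. The definition also covers a separating linkage plus independent Gaussian noise of any variance, drawn once per pair or once per union. It covers, too, a separating linkage in which each row $f(S,\cdot)$ is independently replaced by an arbitrary fixed row with probability $p$.

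To define the rate $J$, let $\varphi(u)=\theta e^{-\theta u}/(1-e^{-\theta})$ be the density on $[0,1]$ with $\theta>0$ chosen to give mean $p$. Set
$$J=\int_0^1\varphi\log\varphi=\log\frac{\theta}{1-e^{-\theta}}-\theta p,\qquad \lambda=\max\Big\{1,\frac{\log N}{J}\Big\}.$$
Logarithms are natural, and $\lambda=1$ if $p=0$. The rate is continuous and positive on $(0,1/2)$, and $J=\log(1/p)-1+o(1)$ as $p\to0$. Table 1 summarizes the results.

| Assumption | DAG size | Reference |
|---|---|---|
| (Noisy) model-based separation | $O(N^2)$ | Monath et al. (2021) |
| $p$-separation, $p=N^{-\alpha}$ | $N^{1/(2\alpha)\pm O(1)}$ | Theorem 1, Proposition 1 |
| $p$-separation, fixed $0<p<1/2$ | $\exp\big((1+o(1))\log^2N/(2J)\big)$ | Theorem 1, Proposition 1 |
| Strong $p$-separation, fixed $0<p<1/2$ | $N^{\Theta(\sqrt{\log N})}$ | Proposition 3 |

Table 1: **Recovery Guarantees**. The last three rows are both upper and lower bounds. The $O(1)$ does not depend on $\alpha$.

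Previous work handles persistent errors by voting. Mazumdar and Saha (2017) find a subcluster of logarithmic size and grow it by majority votes on same-cluster queries. Addanki et al. (2021) let nearby points vote on a comparison, and rank candidates by their number of wins. Our voting step borrows both ideas. Those methods rely on many points being informative about each candidate. Here a point may have just one neighbor in $G$, so the voters must be overlapping sets that stay connected in a graph we do not know.

Our reweighting step is in the tradition of Horstein (1963) and of noisy binary search (Karp and Kleinberg, 2007). Measuring an assumption by the number of candidate outputs it forces goes back to Balcan et al. (2008).

### A.2 Parameters

Fix $p_0<1/2$ and let $p\le p_0$, where $p$ may depend on $N$. Implied constants depend only on $p_0$, and $N$ is large in terms of $p_0$. If $J>\log N$, the lower bounds below are trivial, and for the upper bounds we may increase $p$ until $J=\log N$. So we assume $\lambda J=\log N$ throughout.

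We have $J=\Theta(\log(1/p))$, so $\lambda=O(\log N)$. Since $p=1/\theta-1/(e^\theta-1)$ and $\theta$ is bounded away from zero,
$$\varphi(u)=e^{J-\theta(u-p)},\qquad \theta p<1,\qquad \theta/e\le e^J=O(\theta).\tag{1}$$

Let $\varepsilon=(1/2-p_0)/2$. The ratio of the binary relative entropy $\mathrm{KL}(1/2-\varepsilon\,\|\,p)$ to $J$ is continuous and positive on $(0,p_0]$, and tends to $1/2-\varepsilon$ as $p\to0$. Let $\kappa\in(0,1]$ be a lower bound for it. Put $m=\lceil6\lambda/\kappa\rceil$. Let $d$ be the least integer with $d\ge2/\varepsilon$ and $\binom d2\ge m$, and put $s=m+d$. Then $d=O(\sqrt\lambda)$ and $s=O(\lambda)$. Finally, put
$$\beta=\min\Big\{\frac14,\frac{\sqrt{\log N}}{\lambda}\Big\},\qquad \tau=\frac{e^{-J-1}}{s^3},\qquad \psi(u)=\frac1Z\big(1+\beta\theta(u-p)\big)^{-1/\beta},$$
where $Z$ makes $\psi$ a density on $[0,1]$.

### A.3 Voting & Reweighting

The subroutines work with distinct sets, called *voters*, and a *pool* $Y$ of points disjoint from all of them. Ties and unspecified choices are resolved by a fixed rule.

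**VOTE.** Say that $y$ defeats $z$ if $f(V,y)>f(V,z)$ for more than half of the voters $V$. Sort $Y$ by decreasing number of points defeated.

**EXTEND.** The input is a set $A$ and voters $V_1,\dots,V_m\subseteq A$. Start with $W=\emptyset$. In each step, run VOTE with voters $V_i\cup W$ and pool $X\setminus(A\cup W)$, and append the first point to $W$.

**BET.** This subroutine is used when there may be too few voters $V_1,\dots,V_n$ for a reliable vote. Start with $w_0(x)=\tau/N$ for $x\in Y$. For $i=1,\dots,n$, sort $Y$ by decreasing $f(V_i,\cdot)$. Let $u_i(x)$ be the total $w_{i-1}$-weight of the points up to and including $x$, and set
$$w_i(x)=\min\{\tau,\ w_{i-1}(x)\,\psi(u_i(x))\}.$$
Then draw $i$ uniformly from $\{0,\dots,n\}$ and return $x$ with probability $w_i(x)$. Fail with the remaining probability.

This is well defined. Since $\psi$ decreases, $\sum_xw_{i-1}(x)\psi(u_i(x))$ is a lower Riemann sum for $\psi$. By induction, every $w_i$ has total weight at most 1.

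### A.4 The QUORUM Algorithm

QUORUM makes $M$ independent runs of the four steps below. It outputs all recorded sets, together with $X$ and the singletons. Draws are uniform unless stated otherwise. A run ends early if BET fails or an instruction cannot be carried out.

1. **Seed.** Draw $k\in\{1,\dots,s\}$ and, for $2\le t\le k$, a parent index $\pi(t)<t$. Choose distinct points $x_1,\dots,x_k$ as follows, writing $K_t=\{x_1,\dots,x_t\}$. Toss one coin.
   - On heads, draw all the points uniformly.
   - On tails, obtain each $x_t$ from BET with pool $X\setminus K_{t-1}$. For $t=1$ there are no voters. For $t\ge2$, take the path from $x_{t-1}$ to $x_{\pi(t)}$ in the tree defined by $\pi$, and enlarge it along tree edges, one point at a time, to $K_{t-1}$. The voters are the sets of size at least 2 in this chain.

   Record $K=K_k$.

2. **Hub.** Draw a nonempty $B\subseteq K$, a tree $T$ on $B$, and a set $F\subseteq B$.
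   - If $F=\emptyset$, let $H=K$.
   - If $|F|=d$, run VOTE on $X\setminus B$ with the $\binom d2$ voters obtained by deleting two points of $F$ from $B$. Let $H$ be $B$ together with a random initial segment of the result.
   - Otherwise end the run.

3. **Pieces.** Let $A=H$ and draw $r\in\{0,\dots,\lceil\log_2m\rceil\}$. For $j=1,\dots,r$:
   - Draw $y_j\in H\setminus B$ and $b_j\in B$. Draw a length $\ell_j\ge1$ with $\Pr[\ell_j=\ell]=1/(\ell(\ell+1))$.
   - Form voters by adding $y_j$ to each of $m$ subtrees of $T$ that contain $b_j$.
   - Run EXTEND outside $A$ for $\ell_j$ steps, and add the resulting sequence $R_j$ to $A$.

   Record $A$.

4. **Completion.** Take $m$ voters of the form $H\cup R_1'\cup\dots\cup R_r'$, where each $R_j'$ is a possibly empty prefix of $R_j$. Run EXTEND outside $A$ until the pool is empty, recording $A\cup W$ after every step.

In a successful run, $H=B\cup\partial B$. The voters in Steps 3 and 4 then differ only in points that have no neighbors in the pool. A pool point adjacent to one voter is therefore adjacent to all of them, which keeps every voter connected as it grows.

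## B Theoretical Analysis

### B.1 $p$-Separation Theorem

In this subsection $f$ $p$-separates $G$. The values of a connected voter $V$ with $|V|\ge2$ on a pool $Y$ depend only on variables $\xi_U,\eta_U$ with $U\setminus Y=V$. Hence **distinct connected voters of size at least 2 are independent on a common pool.**

**Lemma 1** Fix $n\ge m$ connected voters of size at least 2 and a pool $Y$. Suppose that each point of $Y^+\subseteq Y$ is adjacent to at least $(1-\varepsilon)n$ voters, and that the other points of $Y$ are adjacent to none. With probability at least $1-N^{-4}$, the set $Y^+$ is an initial segment of the output of VOTE.

*Proof.* Fix $y\in Y^+$ and $z\in Y\setminus Y^+$. Say that a voter $V$ errs if it is adjacent to $y$ and $f(V,y)\le f(V,z)$. Voters err independently, each with probability at most $p$. By the Chernoff bound, at least $(1/2-\varepsilon)n$ of them err with probability at most $e^{-\kappa Jn}\le N^{-6}$. If fewer err, then $y$ defeats $z$.

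Take a union bound over the pairs $(y,z)$. On the resulting event, every point of $Y^+$ defeats at least $|Y\setminus Y^+|$ points, and every other point defeats fewer. □

**Lemma 2** Fix distinct connected sets $V_1,\dots,V_m\subseteq A$ of size at least 2, with $\partial V_i\setminus A=\Gamma$ for all $i$. Let $R$ be the union of the components of $G-A$ that meet $\Gamma$. Call a sequence of distinct points outside $A$ *admissible* if each lies in $\Gamma$ or is adjacent to an earlier one. Then:

1. with probability at least $1-|R|N^{-4}$, the first $|R|$ steps of EXTEND list $R$ in an admissible order, and
2. the event that EXTEND begins with a given admissible sequence depends only on variables $\xi_U,\eta_U$ with $U\cap A\in\{V_1,\dots,V_m\}$.

*Proof.* Fix an admissible sequence $W$ of length $t$. It lies in $R$, and all voters used in producing it are connected. So the event that EXTEND begins with $W$ depends only on the variables named in (2). Among those, it uses only $\xi_U$ with $|U\setminus A|<t$ and $\eta_U$ with $|U\setminus A|\le t$.

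The next vote uses $\xi_U$ with $|U\setminus A|=t$ and $\eta_U$ with $|U\setminus A|=t+1$, so it is independent of that event. Its voters all have the same set $Y^+$ of neighbors in the pool, and $Y^+\ne\emptyset$ if $t<|R|$. By Lemma 1, the next point lies in $Y^+$ with conditional probability at least $1-N^{-4}$. Summing the failure probabilities over $t<|R|$ gives (1). □

**Lemma 3** Fix $n<s$ connected voters of size at least 2, a pool $Y$, and a point $y\in Y$ adjacent to every voter. Suppose that at most $s^2$ points of $Y$ are adjacent to some voter. Let $Q$ be the probability, given $f$, that BET returns $y$. Then
$$\mathbb E\,Q^{-\beta}\le2\exp\Big(\beta\big[J(\lambda-n)_++O(J+\log s+\beta s)\big]\Big).$$

*Proof.* We first bound $Z$. Let $v=\theta(u-p)$, which exceeds $-1$, and let $g=(1+\beta v)^{-1/\beta}$. The inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ gives $e^{-v}\ge ge^{-\beta v^2}\ge g(1-\beta v^2)$. Bernoulli's inequality gives $g\le(1+v/4)^{-4}$. Hence
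$$g\le e^{-v}+\beta v^2(1+v/4)^{-4}.$$
Integrating over $u\in[0,1]$ and using (1),
$$Z\le e^{-J}+\frac\beta\theta\int_{-1}^\infty\frac{v^2\,dv}{(1+v/4)^4}\le e^{-J+O(\beta)}.\tag{2}$$

Now condition on the values of the first $i-1$ voters, which determine $w_{i-1}$. The pool points adjacent to $V_i$, including $y$, have total weight at most $s^2\tau\le1/(\theta s)$. Every other point precedes $y$ with probability at most $p$. So the conditional mean of $u_i(y)$ is at most $p+1/(\theta s)$.

The function $\psi^{-\beta}$ is affine and increasing. The conditional mean of $\psi(u_i(y))^{-\beta}$ is therefore at most $Z^\beta(1+\beta/s)$. For $\Pi=\prod_{i\le n}\psi(u_i(y))$, this and (2) give
$$\mathbb E\,\Pi^{-\beta}\le\exp\big(\beta[-nJ+1+O(\beta s)]\big).$$

Either $w_i(y)=\tau$ for some $i$, or $w_n(y)=\tau\Pi/N$. Thus $Q\ge(\tau/s)\min\{1,\Pi/N\}$, and
$$Q^{-\beta}\le(s/\tau)^\beta\,(1+N^\beta\Pi^{-\beta}).$$
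Take expectations, using $\log N=\lambda J$ and $\log(s/\tau)=J+1+4\log s$. □

Write $\Delta=\log N+\lambda\sqrt{\log N}$. Since $s=O(\lambda)$ and $\lambda=O(\log N)$, we have $s\log s=O(\Delta)$.

**Lemma 4** Fix a connected set $K$ of at most $s$ points, each of degree less than $d$ in $G$. With probability at least $1-N^{-3}$ over $f$, Step 1 produces $K$ with probability at least $N^{-\lambda/2}e^{-O(\Delta)}$.

*Proof.* List $K$ as $x_1,\dots,x_k$ in depth-first preorder of a rooted spanning tree, with parent indices $\pi$. The run draws $k$, $\pi$ and tails with probability $e^{-O(s\log s)}$. It then produces this list with probability $\prod_tQ_t$, where $Q_t$ is the probability that BET returns $x_t$ after $x_1,\dots,x_{t-1}$.

The voters at step $t$ are connected, contain $x_{\pi(t)}$, and have at most $sd\le s^2$ neighbors in total. So Lemma 3 applies to each $Q_t$.

The $Q_t$ are independent. The voters at step $t$ lie in $K_{t-1}$ and contain $x_{t-1}$, so different steps use different variables $\xi_U$. A variable $\eta_U$ used at step $t$ has $|U\setminus K_{t-1}|=1$. One used at step $t'>t$ has $|U\setminus K_{t-1}|\ge2$, because $U$ then contains both $x_{t'-1}$ and a point outside $K_{t'-1}$.

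Next we count the number $n_t$ of voters at step $t$. Let $a_1=0$, and for $t\ge2$ let $a_t$ be the tree distance from $x_{t-1}$ to $x_{\pi(t)}$. Then $n_t\ge t-2-a_t$. In a preorder, $a_t=\mathrm{depth}(x_{t-1})-\mathrm{depth}(x_t)+1$, so $\sum_ta_t\le s$. Therefore
$$\sum_t(\lambda-n_t)_+\le\sum_{t\ge1}(\lambda+2-t)_++s\le\frac{\lambda^2}2+O(\lambda).$$

Multiply the bounds of Lemma 3 and apply Markov's inequality to $\prod_tQ_t^{-\beta}$. With probability at least $1-N^{-3}$,
$$-\log\prod_tQ_t\le\frac{J\lambda^2}2+O\big(sJ+s\log s+\beta s^2\big)+\frac{s\log2+3\log N}\beta.$$
The first term equals $(\lambda/2)\log N$. By the choice of $\beta$, the others are $O(\Delta)$. □

**Theorem 1** For every $p_0<1/2$ there is a constant $c$ with the following property. Let $p\le p_0$, let $G$ be any graph on $N$ points, and let $f$ $p$-separate $G$. Let $\mathcal D$ be the output of QUORUM with
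$$M=\big\lceil N^{\lambda/2+c(1+\lambda/\sqrt{\log N})}\big\rceil$$
runs. Then $\mathcal H^\star\subseteq\mathcal D$ with probability at least $1-1/N$.

*Proof.* Fix $C\in\mathcal H^\star$. We specify draws, depending only on $G$, that lead a run to record $C$. We then bound the probability that a vote goes wrong along this run, and the probability of making these draws. There are three cases.

**Case 1: some point of $C$ has degree at least $d$.** Let $F$ consist of $d$ of its neighbors. Let $K=B$ consist of the point and $F$, and let $T$ be the star on $B$ with leaves $F$.

**Case 2: all degrees in $C$ are less than $d$, and $|C|\le s$.** Let $K=C$. Lemma 4 bounds the probability that Step 1 records $C$, and the later steps are not needed.

**Case 3: all degrees in $C$ are less than $d$, and $|C|>s$.** Choose a connected $B_0\subseteq C$ with $m$ points. If $|\partial B_0|\ge d$, let $F$ consist of $d$ points of $\partial B_0$, and let $K=B=B_0\cup F$. Otherwise let $F=\emptyset$, $B=B_0$ and $K=B_0\cup\partial B_0$. Let $T$ be a spanning tree of $G[B]$.

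In Cases 1 and 3, each point of $B$ lies in at least $m$ subtrees of $T$. In Case 1 there are at least $2^{d-1}\ge\binom d2$ of them. In Case 3 there is one of each size up to $m$.

*The hub.* We aim for $H=B\cup\partial B$, which holds automatically if $F=\emptyset$. Otherwise the voters of Step 2 are connected. Each point of $B$ is missing from at most a fraction $2/d\le\varepsilon$ of them, so Lemma 1 applies with $Y^+=\partial B$. Except with probability $N^{-4}$, some initial segment gives the desired $H$.

*The pieces.* Let $A_0=H$. Suppose that $A_{j-1}\ne C$ consists of $H$ and some components of $G[C\setminus H]$. Some edge leaves $A_{j-1}$, and its endpoint $y_j$ in $A_{j-1}$ must lie in $\partial B$. Let $b_j\in B$ be a neighbor of $y_j$. Let $R_j$ be the union of the components of $G-A_{j-1}$ adjacent to $y_j$. Put $\ell_j=|R_j|$ and $A_j=A_{j-1}\cup R_j$.

Stop at the first $r$ for which $A_r=C$ or $\prod_{j\le r}(\ell_j+1)\ge m$. Each factor lies between 2 and $N$, so
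$$r\le\lceil\log_2m\rceil,\qquad\prod_{j\le r}(\ell_j+1)\le mN.\tag{3}$$

The voters for piece $j$ are connected. Since $B$ has no neighbors outside $H$, their neighbors outside $A_{j-1}$ are exactly those of $y_j$. By Lemma 2, EXTEND lists $R_j$ in an admissible order, except with probability $\ell_jN^{-4}$. If $A_r=C$, Step 3 then records $C$.

*The completion.* Suppose that $A_r\ne C$, so $r\ge1$. Condition on admissible orders produced in Step 3. By the stopping rule, Step 4 has $m$ distinct voters available, and by admissibility they are connected. No $R_j$ has a neighbor outside $A_r$, so each voter has the same neighbors $\partial H\setminus A_r$ outside $A_r$. Every component of $G[C\setminus A_r]$ meets this set.

The conditioning does not affect Step 4. Some point of $\partial B$ has a neighbor outside $A_r$, whereas $y_1$ has none, so $|\partial B|\ge2$. By Lemma 2(2), the conditioning involves only variables with $U\cap H\subseteq B\cup\{y_j\}\subsetneq H$ for some $j$. The success of Step 4 involves only variables with $U\supseteq H$. So Lemma 2(1) applies, and Step 4 records $C$ except with probability $|C\setminus A_r|N^{-4}$.

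Altogether, the votes along this run fail with probability at most $N^{-3}$ over $f$.

*The probability of the draws.* Fix an $f$ for which these votes succeed. Given the seed, (3) shows that Steps 2 and 3 make the specified draws with probability at least
$$e^{-O(s\log s)}\cdot N^{-1}\cdot|H|^{-2r}\cdot(mN)^{-2}.\tag{4}$$

In Case 3 we have $|H|\le sd\le s^2$, so (4) is $e^{-O(s\log s)}N^{-O(1)}$. Lemma 4 bounds the probability of the seed.

In Case 1, heads produces the seed with probability at least $N^{-d-1}/(2s)$. Together with (4) and $|H|\le N$, this gives $e^{-O(s\log s)}N^{-O(\sqrt\lambda)}$, and $O(\sqrt\lambda)\le\lambda/2+O(1)$.

Thus in every case, with probability at least $1-2N^{-3}$ over $f$, a single run records $C$ with probability at least $N^{-\lambda/2}e^{-O(\Delta)}$. We have $M\ge N^{\lambda/2}e^{c\Delta}$. For large enough $c$, all runs then miss $C$ with probability at most $N^{-3}$. A union bound over the at most $N$ clusters finishes the proof. □

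### B.2 Lower Bound Analysis

In the lower bounds, the algorithm may be randomized and may read all of $f$. We say that it *needs size $L$* if it cannot succeed with probability at least $1/2$ on every instance while always outputting fewer than $L$ sets.

The first bound uses a standard change of measure. It holds even when the linkage is symmetric and the error guarantee extends to all triples of sets.

**Proposition 1** Let $\ell=\lceil\lambda\rceil$. Under $p$-separation, every algorithm needs size
$$\tfrac14N^{\ell/2}(e^2\ell)^{-\ell}\ \ge\ N^{\lambda/2-O(1+\lambda/\sqrt{\log N})}.$$
This holds even for symmetric $f$ that satisfy each inequality of model-based separation with probability $1-p$.

*Proof.* Let $G$ be a uniformly random path on $\ell$ points, with all other points isolated, and let $C$ be the path's vertex set. Given $G$, draw the $\eta_U$ independently: with density $\varphi$ if $U$ is connected, and uniformly from $[0,1]$ otherwise. Put $f(S,S')=-\eta_{S\cup S'}$. Since $\varphi$ has mean $p$, a connected union outscores a disconnected one with probability $1-p$.

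Consider the reference law in which every $\eta_U$ with $|U|\ge2$ is uniform. Under it, $f$ is independent of $C$. The likelihood ratio is $\Lambda=\prod_I\varphi(\eta_I)$, taken over the $n=\binom\ell2$ subpaths $I$ with at least two points.

By (1), $\log\Lambda=nJ-\theta\sum_I(\eta_I-p)$. Each $\theta\eta_I$ is a standard exponential variable conditioned to be at most $\theta$, so its second moment is at most 2. Hence $\log\Lambda$ has mean $nJ$ and variance at most $\ell^2$. By Chebyshev's inequality, it exceeds $nJ+2\ell$ with probability at most $1/4$.

An algorithm with output size at most $L$ therefore satisfies
$$\Pr[C\in\mathcal D]\le\frac14+e^{nJ+2\ell}\,L\Big/\binom N\ell.$$
Now use $\binom N\ell\ge(N/\ell)^\ell$ and $nJ\le(\ell/2)\log N$. The latter holds because $\ell-1<\lambda$. □

So for $p=N^{-\alpha}$ with $\alpha<1/4$, no method with LLAMA's $O(N^2)$ nodes can guarantee recovery, while QUORUM does so in polynomial time. The next bound shows that small clusters are not the only obstacle. It uses the freedom that Definition 1 leaves on disconnected sets.

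**Proposition 2** Under $p$-separation, every algorithm needs size $N^{\Omega(\lambda)}$, even if it only has to recover one cluster of $\lfloor\sqrt N\rfloor$ points.

*Proof.* Let $n=\lfloor\sqrt N\rfloor$ and $\ell=\lfloor\log n/(4(J+1))\rfloor$. If $\ell<4$, then $\lambda=O(1)$ and the singletons already give the bound. So assume $\ell\ge4$, which gives $\ell=\Theta(\lambda)$.

Fix $n$ disjoint layers of $n$ points each. Let $G$ be a path $P_0$ that visits the layers in order, through one independent uniform point of each. All other points are isolated. For $|U|\le\ell$, draw $\eta_U$ as in Proposition 1, and put $f(S,x)=-\eta_{S\cup\{x\}}$ for $|S|<\ell$.

Given $\eta$, draw $q=\lfloor n^{\ell/2-1}/4\rfloor$ decoys $P_1,\dots,P_q$ independently from the conditional law of $P_0$. For $|S|\ge\ell$, let $\tilde f(S,x)$ indicate whether some $P_i$, $0\le i\le q$, has both $S$ and $S\cup\{x\}$ as subpaths. Define $f(S,x)$ in the same way, except that only $P_0$ is consulted when $S$ is a subpath of $P_0$. Let $\tilde f=f$ for $|S|<\ell$, and set all remaining values to zero. For each fixed $P_0$, the linkage $f$ $p$-separates $G$.

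Fix a window of $\ell$ consecutive layers, and condition on the points of $P_0$ outside it. At most $2\ell^2$ subpaths with between 2 and $\ell$ points meet the window. If their variables were uniform, $\eta$ would be independent of the window's points. Since $\varphi\le e^{J+1}$, the likelihood ratio against that law is at most $e^{2\ell^2(J+1)}\le n^{\ell/2}$.

A given decoy therefore agrees with $P_0$ on the window with probability at most $n^{\ell/2}n^{-\ell}$. By a union bound, with probability at least $3/4$ no decoy agrees with $P_0$ on any window. In that event $f=\tilde f$, and $P_0$ differs from every decoy.

Given $\eta$, the paths $P_0,\dots,P_q$ are exchangeable, and $\tilde f$ is symmetric in them. Run an algorithm with output size at most $L$ on $\tilde f$. The probability that $P_0$ differs from every decoy and is output is at most $L/(q+1)$. Hence the success probability on $f$ is at most $1/4+L/(q+1)$. This forces $L\ge n^{\ell/2-1}/16=N^{\Omega(\lambda)}$. □

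### B.3 Nearest Neighbor Failure Analysis

A smaller DAG suffices if $p$ bounds the failure probability of a whole nearest neighbor search. Say that $f$ *strongly* $p$-separates $G$ if Condition (2) of Definition 1 is strengthened as follows: for each $y\in\partial S$, with probability at least $1-p$, the point $y$ outscores all $z\notin S\cup\partial S$ simultaneously.

**Proposition 3** Under strong $p$-separation, a variant of QUORUM succeeds with probability at least $1-1/N$ using $N^{O(\sqrt\lambda)}$ runs. Every algorithm needs size $N^{\Omega(\sqrt\lambda)}$.

*Proof.* Replace BET by the following rule. With probability $1/2$, or if there are no voters, return a uniform pool point. Otherwise pick a uniform voter, and return a uniform point among its $s^2$ highest-scoring pool points.

In the setting of Lemma 4, call step $t$ *bad* if no voter has $x_t$ among those $s^2$ points. This has probability at most $p^{n_t}$, and the steps are independent as before. Any $q$ steps have $\sum n_t\ge q(q-3)/2-s$. So the probability of at least $q$ bad steps is at most $2^sp^{q(q-3)/2-s}$. Since $\log(1/p)=\Theta(\log N/\lambda)$, this is at most $N^{-3}$ for some $q=O(\sqrt\lambda)$.

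With fewer than $q$ bad steps, $\prod_tQ_t\ge(2N)^{-q}(2s^3)^{-s}$. Use this in place of Lemma 4 in the proof of Theorem 1. The upper bound follows because $e^{O(s\log s)}=N^{O(\sqrt\lambda)}$.

For the lower bound, let $\ell=\big\lfloor\sqrt{\log N/(4\log(1/p))}\big\rfloor$. As before we may assume $\ell\ge2$, so that $\ell=\Theta(\sqrt\lambda)$. Place $\lfloor\sqrt N\rfloor$ disjoint paths of $\ell$ points uniformly at random, and leave the other points isolated. For connected $S$ with $|S|\ge2$, let $f(S,\cdot)$ be the indicator of $\partial S$, and independently erase this row to zero with probability $p$. Set all other values to zero.

Each path has all its rows erased with probability at least $p^{\ell^2}\ge N^{-1/4}$. So with probability $1-o(1)$ some path is fully erased. Condition on the erasure pattern and on the positions of all paths except the first fully erased one. This determines $f$, while the vertex set of that path is a uniform $\ell$-subset of at least $N/2$ points. The required size is therefore at least $(1/2-o(1))\binom{\lfloor N/2\rfloor}{\ell}=N^{\Omega(\sqrt\lambda)}$. □

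### B.4 Complexity

**Proposition** *(Space Complexity)*. The optimal DAG size under $p$-separation is $N^{\lambda/2\pm O(1+\lambda/\sqrt{\log N})}$, and QUORUM attains it. It is polynomial in $N$ if and only if $p\le N^{-\Omega(1)}$.

*Proof.* A run records at most $N+2$ sets, so the first claim follows from Theorem 1 and Proposition 1. The exponent is bounded exactly when $\lambda$ is bounded, and $J=\Theta(\log(1/p))$. □

**Proposition** *(Time Complexity)*. QUORUM uses $N^{\lambda/2+O(1+\lambda/\sqrt{\log N})}$ linkage evaluations and real arithmetic operations.

*Proof.* A run makes at most $s$ calls to BET and at most $N+1$ calls to VOTE, each with $O(\lambda)$ voters. It therefore uses $O(\lambda N^2)$ evaluations and polynomially many other operations. Multiply by $M$. □

**What remains open?** We have not optimized the additive constant in the exponent, and on noiseless data LLAMA's DAG is smaller than ours. QUORUM needs an upper bound on $p$, and we have not evaluated it empirically. It would also be useful to know the optimal size under strong $p$-separation when only large clusters must be recovered.
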